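\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\labelenumi}{{\upshape(\roman{enumi})}}
\newcommand{\X}{{\sf X}}
\newcommand{\U}{{\sf U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{An Exponential Lower Bound for Noise-Free Zap Q-Learning\\ with Exact Gain and Arbitrary Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ODE behind the Zap Q-learning algorithm of Devraj and Meyn solves every finite discounted Markov decision process (MDP) to fixed relative accuracy in time $O(\log H)$, where $H$ is the effective horizon. We show that no damping rule carries this speed over to discrete time, even when there is no noise and the matrix gain is exact.

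For each $m$ we construct one MDP with $O(m)$ states, $O(m)$ actions and $\log H=O(m)$. Start the recursion at zero, and break ties by the least action. Then, for \emph{every} sequence of step-sizes in $[0,1]$, at least $99\%$ of the initial error remains after $2^m-2$ iterations. From the same initial condition, the ODE moves to the solution along a straight line.

The step-sizes may be chosen with full knowledge of the model. The classical exponential lower bound for policy iteration, which is the case of unit step-sizes, therefore extends to the damped Newton-Raphson method under any line search over $[0,1]$.
\end{abstract}

\section{Introduction}

Zap Q-learning \cite{DM} is a stochastic approximation algorithm whose matrix gain is estimated on a fast time-scale. Its design target is the damped Newton-Raphson recursion
\begin{equation}\label{e:NR}
\theta_{n+1}=\theta_n-\alpha_{n+1}A(\theta_n)^{-1}\bar f(\theta_n),\qquad \alpha_{n+1}\in[0,1],
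\end{equation}
where $\bar f$ is the mean temporal difference and $A$ is its Jacobian. This is what remains of the algorithm when the noise is removed and the gain is tracked perfectly. It is also what remains of the batched algorithm of \cite[Section 3.7]{DM} when batch averages are replaced by their means and each batch overwrites the previous matrix estimate.

The main theorem of \cite{DM} has a statistical part and a dynamical part. The first says that the asymptotic covariance is optimal. The second identifies a limiting ODE, along which the Bellman error decays exactly as $e^{-t}$, whatever the size of the model and whatever the discount factor $\beta$. The same ODE is the basis of later work on function approximation \cite{CDLBM}.

Write $H=1/(1-\beta)$. The ODE needs time $O(\log H)$ to remove $99\%$ of the initial error, and \eqref{e:NR} is its Euler scheme. This suggests an improvement of the asymptotic theory: with well chosen step-sizes, \eqref{e:NR} might need a number of iterations that is polynomial in $\log H$ and in the size of the model.

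One choice of step-sizes is known to fail. With $\alpha_n\equiv1$ the recursion is Howard's policy iteration \cite{PB}. That algorithm is strongly polynomial for fixed $\beta$ \cite{Ye,HMZ}, but exponential in general. The lower bound is due to Fearnley \cite{Fea}, following Friedmann's work on games \cite{Fri}. It has been extended to discounted models \cite{HDJ} and, recently, to deterministic ones \cite{ZY}. A subexponential version survives perturbation of the data \cite{CY}. An exponential lower bound on the straight line complexity of MDPs, which concerns interior point methods, appears in \cite{SLC}.

These results do not address damping, which is the usual remedy when a Newton-Raphson method behaves badly. Damping is used in optimistic policy iteration \cite{Tsi}, and in the line search method of \cite{FT} for stochastic games. There is also a specific reason to expect it to help: the ODE is fast on every one of the hard examples just cited, provided $\log H$ is polynomial in its size. We know of no earlier superpolynomial lower bound for \eqref{e:NR} on MDPs that holds for all step-size sequences.

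\paragraph{Contributions}
Theorem~\ref{t:main} rules out the suggested improvement. It gives a single MDP of each size on which all step-size sequences in $[0,1]$ fail for exponentially many iterations, with ties broken by the least action. The model satisfies the irreducibility and uniqueness assumptions of \cite{DM}. The number of iterations is exponential in the number of states. It is also a fixed power of $H$, which is best possible apart from the value of the exponent.

A hard example has to distinguish the recursion from its own ODE. Ours does so by combining two devices. The first is a set of \emph{decoy} actions, which keep a state from adopting a profitable action for as long as certain other states have a visible Bellman error. The second is a \emph{detector}, which acquires such an error whenever its input is moved a significant distance in fewer than exponentially many steps. Together they force the recursion to run through a binary counter.

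Several ingredients are borrowed. Hiding a profitable action behind a nearly certain self-loop, and distracting the greedy policy from it, is the idea of \cite{Fri,Fea}. A counter in which bits are cleared at once, but set only after everything below them has settled, is isolated in \cite{CY}. Exponentially many breakpoints on a parametric path go back to \cite{Mur}, and we produce them with the iterated tent map, as in \cite{Tel}. Our final change of variables is related to the theory of hidden Z-matrices \cite{Pang}. The new ingredients are the form of the decoys and the use of the tent map to detect discretization.

\smallskip
Section~\ref{s:Q} gives the setting and the main result. Section~\ref{s:ex} describes the example and reduces the theorem to two propositions. Section~\ref{s:conc} discusses the limits of the result. The two propositions are proved in the Appendix.

\section{Newton-Raphson and Q-Learning}\label{s:Q}

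\subsection{Notation and assumptions}

An MDP has finite state space $\X$, action space $\U=\{0,1,\dots,|\U|-1\}$, transition matrices $P_u$, cost $c\colon\X\times\U\to\R$, and discount factor $\beta\in(0,1)$. All norms are maximum norms. For a function $h$ on $\X$, write $Ph(x,u)=\sum_{x'}P_u(x,x')h(x')$. For a function $\theta$ on $\X\times\U$ and a policy $\phi\colon\X\to\U$, write
\[
\underline\theta(x)=\min_u\theta(x,u),\qquad S_\phi\theta(x)=\theta(x,\phi(x)),\qquad \cT\theta=c+\beta P\underline\theta .
\]
The value function of $\phi$ is $h_\phi$, and its Q-function is
\[
Q^\phi=c+\beta Ph_\phi=[I-\beta PS_\phi]^{-1}c.
\]
The optimal Q-function $Q^*$ is the fixed point of $\cT$, and $h^*=\underline Q^*$.

The greedy policy $\phi^\theta$ selects at $x$ the \emph{least} minimizer of $\theta(x,\cdot)$. This is the convention of \cite{DM} when policies are enumerated lexicographically. Our examples satisfy the two assumptions made there about the model:

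\smallskip\noindent\textbf{Q1:} The state-action chain is irreducible under the randomized policy used for sampling. We take this policy to be uniform.

\smallskip\noindent\textbf{Q2:} The optimal policy is unique.

\smallskip
Let $\Pi$ be the diagonal matrix of stationary state-action probabilities. In the tabular setting,
\[
\bar f(\theta)=\Pi[\cT\theta-\theta],\qquad A(\theta)=-\Pi[I-\beta PS_{\phi^\theta}].
\]
Hence \eqref{e:NR} becomes
\begin{equation}\label{e:zap}
\theta_{n+1}=(1-\alpha_{n+1})\theta_n+\alpha_{n+1}Q^{\phi_n},\qquad \phi_n=\phi^{\theta_n}.
\end{equation}

\subsection{The ODE and policy iteration}

Let $\cQ(\varsigma)$ denote the optimal Q-function when the cost is $\varsigma$. The ODE of \cite[Theorem 3.4]{DM}, started at $\theta_0$, has the solution
\begin{equation}\label{e:ode}
q_t=\cQ(c_t),\qquad c_t=c+e^{-t}(\theta_0-\cT\theta_0).
\end{equation}
The following standard bounds describe the two extremes of infinitesimal steps and unit steps.

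\begin{proposition}\label{t:upper}
The following hold for every MDP and every $\theta_0$.
\begin{enumerate}
\item $\|q_t-Q^*\|\le2He^{-t}\|\theta_0-Q^*\|$. If $\theta_0=0$, then $q_t=(1-e^{-t})Q^*$.
\item If $\alpha_n\equiv1$, then $\|\theta_n-Q^*\|\le3H\beta^{n-1}\|\theta_0-Q^*\|$ for $n\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
The map $\cQ$ is $H$-Lipschitz and positively homogeneous, and $\|\theta_0-\cT\theta_0\|\le2\|\theta_0-Q^*\|$. This gives (i).

With unit steps, $\theta_{n+1}-\theta_n=[I-\beta PS_{\phi_n}]^{-1}(\cT\theta_n-\theta_n)$. The case $n=1$ of (ii) follows. For $n\ge1$, $\theta_n$ is the Q-function of a policy, so $\cT\theta_n\le\theta_n$. The same identity then gives $Q^*\le\theta_{n+1}\le\cT\theta_n$, and $\cT$ is a $\beta$-contraction.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{t:main}
For each $m\ge1$ there is an MDP satisfying Q1 and Q2, with
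\[
|\X|=4m+10,\qquad|\U|=8m+18,\qquad H=2^{384m+868},
\]
whose costs and transition probabilities are rationals of $O(m)$ bits, for which $\|h^*\|\ge1$ and the following holds.

Let $\theta_0=sc$ for some $s\in[0,1]$, for instance $\theta_0=0$. Let $\alpha_1,\alpha_2,\dots$ be any numbers in $[0,1]$. Then the recursion \eqref{e:zap}, with ties broken by the least action, satisfies for all $n\le2^m-2$:
\begin{enumerate}
\item $\|\theta_n-Q^*\|\ge0.99\,\|\theta_0-Q^*\|$;
\item $\|h_{\phi_n}-h^*\|\ge0.99\,\|h^*\|$.
\end{enumerate}
\end{theorem}

The model is fixed before the step-sizes are chosen. The theorem therefore applies to constant and vanishing step-sizes, to random ones, and to backtracking or exact line search over $[0,1]$ for any merit function. It applies even if the whole sequence is optimized in advance by someone who knows $Q^*$.

On the same model, Proposition~\ref{t:upper}(i) shows that the ODE removes $99\%$ of the error by time $\log(200H)=O(m)$. When $\theta_0=0$, its greedy policy is optimal at every time $t>0$. Since $s>0$ is allowed in the theorem, the failure of the recursion is not caused by the fact that all actions tie at the origin.

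In terms of the horizon, $2^m\ge\frac15H^{1/384}$. By Proposition~\ref{t:upper}(ii), $O(H\log H)$ iterations always suffice to halve the error. So the worst case iteration count under the best possible damping is $H^{\Theta(1)}$, already for models with $O(\log H)$ states and actions.

\section{The Example}\label{s:ex}

We first construct a piecewise linear system of equations on which the damped Newton-Raphson method is slow. An affine change of variables then turns it into a Bellman equation.

\subsection{A piecewise linear system}

Fix $m\ge1$, and set
\[
K=2m+7,\qquad M=K+2m+2,\qquad\delta=2^{-8},\qquad\kappa=\delta^6,\qquad\eps_i=\kappa^{2i}.
\]
Note that $\sum_{i>K}\eps_i\le\kappa/4$. Let $\U=\{0,\dots,2M-1\}$. We define an affine function $L_{i,u}$ on $\R^M$ for each $1\le i\le M$ and $u\in\U$. The system to be solved is $F(z)=0$, where
\[
F_i(z)=\max_uL_{i,u}(z).
\]
Let $\phi^z(i)$ denote the least maximizer. Coordinates $1,\dots,K$ form the \emph{detector}, and the remaining coordinates are called \emph{valves}.

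\paragraph{Valves}
The valves are arranged in levels $j=0,\dots,m$. Level $j$ consists of
\[
a_j=z_{K+2j+1},\qquad b_j=z_{K+2j+2}.
\]
We use these symbols both for the valves and for their values. The input to level $j$ is
\[
e_j=1-2\sum_{k>j}(a_k-b_k).
\]
Each valve $i$ has a target $D_i$. The target of $a_j$ is $e_j$, and the target of $b_j$ is $a_j$. For a valve $i$ define
\begin{equation}\label{e:valve}
\begin{aligned}
L_{i,0}&=-z_i,\qquad L_{i,1}=\eps_i(D_i-z_i),\\
L_{i,2g+v}&=\tfrac12\bigl(L_{i,0}+\kappa^{i-g}L_{g,v}\bigr),\qquad1\le g<i,\quad v\in\{0,1\}.
\end{aligned}
\end{equation}
The actions in the second line are the decoys. A valve is \emph{closed} at $z$ if $\phi^z(i)=1$, and \emph{open} otherwise.

\paragraph{Detector}
Let $y_K=\frac1{m+1}\sum_{j=0}^mb_j$, and let $y_{i-1}=2z_i-1$ for $1\le i\le K$. Define
\[
L_{i,0}=y_i-z_i,\qquad L_{i,1}=-y_i-z_i,\qquad1\le i\le K.
\]

For every pair $(i,u)$ not yet covered, put $L_{i,u}=L_{i,0}-\delta$. These actions are never selected. In particular $F_i=|y_i|-z_i$ for $i\le K$. When these $K$ residuals vanish, $y_K,y_{K-1},\dots,y_0$ is an orbit of the tent map $y\mapsto2|y|-1$.

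\paragraph{Basic points}
Let $\pi$ be the permutation of $\{1,\dots,M\}$ that exchanges the two indices in each level and fixes the detector. For $v\in\{0,1\}$, the function $L_{i,v}$ has a nonzero coefficient on $z_i$, and otherwise involves only coordinates $k$ with $\pi(k)>\pi(i)$. All its coefficients have modulus at most $2$.

So for each $\sigma\in\{0,1\}^M$, the equations $L_{i,\sigma_i}=0$ have a unique solution $z[\sigma]$, which we call a \emph{basic point}. If $\sigma',\sigma''$ are the entries of $\sigma$ at $a_j,b_j$, then at this point
\begin{equation}\label{e:basic}
e_m=1,\qquad a_j=\sigma'e_j,\qquad b_j=\sigma'\sigma''e_j,\qquad e_{j-1}=\bigl(1-2\sigma'(1-\sigma'')\bigr)e_j .
\end{equation}
Thus $e_j=\pm1$ for all $j$. It follows that $|y_K|\le1$, and that $|z_i|=|y_i|\le2^{K+1-i}-1$ for $1\le i\le K$.

Let $\cP$ be the convex hull of the basic points. On $\cP$ we have $|y_K|\le1$ and
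\begin{equation}\label{e:bounds}
\begin{aligned}
|z_i|,\,|D_i|&\le1&&\text{for a valve }i,\\
|z_i|,\,|y_i|&\le2^{K+1-i}&&\text{for }1\le i\le K,\\
\kappa^{i-g}|L_{g,v}|&\le4\kappa&&\text{for a valve }i,\ g<i,\ v\in\{0,1\}.
\end{aligned}
\end{equation}
The last line holds because the first two give $|L_{g,v}|\le2^{i-g+1}$.

Two basic points are of special interest. At $z^\circ:=z[0]$ all valves equal zero, and all detector coordinates are nonpositive. The point $z^*:=(1,\dots,1)$ is obtained by taking $\sigma_i=1$ exactly at the valves.

\subsection{Overview of proofs}

The decoys influence which valves are closed, but leave no other trace in the Newton-Raphson step. To state this, let $\cN(z)=z[\sigma]$, where $\sigma_i=1$ if $\phi^z(i)=1$ and $\sigma_i=0$ otherwise.

\begin{lemma}\label{t:newton}
For every $z$ and every $i$, $L_{i,\phi^z(i)}(\cN(z))=0$.
\end{lemma}

\begin{proof}
Only a decoy $\phi^z(i)=2g+v$ needs attention. Compare it with the other decoys of $i$. Since it is the least maximizer, at $z$ we have $L_{g,v}\ge L_{g,1-v}$, with strict inequality if $v=1$. We also have $L_{g,v}\ge\kappa^{g-g'}L_{g',v'}$ for all $g'<g$ and $v'\in\{0,1\}$.

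If $g$ is a valve, each of its decoys is therefore the average of two numbers that are at most $L_{g,v}(z)$. In all cases, then, $\phi^z(g)=v$. So $\sigma_g=v$ and $\sigma_i=0$, and both terms of $L_{i,2g+v}$ vanish at $z[\sigma]$.
\end{proof}

The damped Newton-Raphson recursion for $F$, started at $z^\circ$, is thus
\begin{equation}\label{e:z}
z^{n+1}=(1-\alpha_{n+1})z^n+\alpha_{n+1}\cN(z^n),\qquad z^0=z^\circ .
\end{equation}
Its iterates remain in $\cP$.

\begin{proposition}\label{t:count}
For any step-sizes in $[0,1]$, the valve $a_m$ is open at $z^n$ for all $n\le2^m-2$.
\end{proposition}

Here is the idea of the proof, which is given in Appendices~\ref{s:valves} and~\ref{s:count}. A level stands for the digit $0$ when its valves are small, and for the digit $1$ when they are large. To increment the counter, let $j$ be the lowest level with digit $0$. First $a_j$ closes. This makes the lower inputs negative, and the decoys keep $b_j$ open until the lower levels have been cleared. Then $b_j$ closes, and the lower inputs climb back towards $1$.

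This climb is where small steps could help. If a lower valve closed as soon as its input became positive, it would rise along with that input, and the counter would skip ahead. But $b_j$ also drives the detector. Unless the climb takes exponentially many steps, the detector is left with a residual, and the decoys hold the lower valves open until the increment is complete.

The second proposition is proved in Appendix~\ref{s:mdp}. Let $\dist(i,k)=|\pi(i)-\pi(k)|$. Let $E$ be the $M\times M$ matrix with zero diagonal and $E_{ik}=8^{-\dist(i,k)}$ for $i\ne k$. Its row sums are at most $2/7$, so $\|(I-E)^{-1}\|\le7/5$. For $z\in\R^M$ define $\xi\in\R^M$, and a function $h_z$ on $\X=\{0,\dots,M\}$, by
\begin{equation}\label{e:h}
\xi_i=\delta^{M-\pi(i)}(z_i-z^\circ_i),\qquad h_z(0)=0,\qquad\bigl(h_z(i)\bigr)_{i\ge1}=-(I-E)^{-1}\xi .
\end{equation}
For $i\le K$ we have $\delta^{M-i}2^{K+2-i}\le\delta^2$, because $M-K\ge4$. So \eqref{e:bounds} gives, for $z\in\cP$,
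\begin{equation}\label{e:hbound}
\|h_z\|\le\tfrac75,\qquad\text{and}\qquad\|h_z\|\le\tfrac75\delta^2\quad\text{if }a_m=b_m=0 .
\end{equation}

\begin{proposition}\label{t:mdp}
There is an MDP on $\X\times\U$ with $\beta=1-\eps_M/16$ that satisfies Q1, has rational data of $O(m)$ bits, and has $\|c\|\le\delta$ and $c(\cdot,0)=0$. For each $z\in\cP$, the function $\theta^z:=c+\beta Ph_z$ satisfies
\begin{align}
\theta^z(i,u)-h_z(i)&=-\tfrac12\delta^{M-\pi(i)}L_{i,u}(z),&&1\le i\le M,\ u\in\U,\label{e:real}\\
\theta^z(0,0)&=0<\theta^z(0,u),&&u\ge1.\label{e:real0}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take the MDP of Proposition~\ref{t:mdp}. Since $M=4m+9$ and $H=2^{96M+4}$, it has the stated size.

\emph{The optimal solution.} At $z^*$ each $F_i$ vanishes, and its maximizer is unique. Indeed, for $i\le K$ we have $L_{i,0}=0$ and $L_{i,1}=-2$. For a valve we have $L_{i,1}=0$ and $L_{i,0}=-1$, and every decoy is at most $-\frac12+2\kappa$. By \eqref{e:real} and \eqref{e:real0}, $h_{z^*}=h^*$ and Q2 holds.

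The vector $\xi$ belonging to $z^*$ is nonnegative, and its entry at $a_m$ equals $1$. Since $(I-E)^{-1}\ge I$ entrywise, $\|Q^*\|\ge\|h^*\|\ge1$.

\emph{The case $s=1$.} Let $z\in\cP$. By \eqref{e:real} and \eqref{e:real0}, the greedy policy $\phi$ of $\theta^z$ is $\phi^z$, extended by $\phi(0)=0$. Put $z'=\cN(z)$. Lemma~\ref{t:newton} gives $S_\phi\theta^{z'}=h_{z'}$, which is the evaluation equation for $\phi$. Hence $h_\phi=h_{z'}$ and $Q^\phi=\theta^{z'}$. The map $z\mapsto\theta^z$ is affine and $\theta^{z^\circ}=c$. It follows that $\theta_n=\theta^{z^n}$ for all $n$.

By Proposition~\ref{t:count} and \eqref{e:basic}, $a_m=b_m=0$ at both $z^n$ and $\cN(z^n)$ for $n\le2^m-2$. For these $n$, \eqref{e:hbound} gives
\begin{equation}\label{e:small}
\|\theta_n\|\le\delta+\tfrac75\delta^2<\tfrac1{200},\qquad\|h_{\phi_n}\|\le\tfrac75\delta^2<\tfrac1{200}.
\end{equation}

\emph{The case $0<s<1$.} Define $s_0=s$ and $s_{n+1}=(1-\alpha_{n+1})s_n+\alpha_{n+1}\in(0,1]$. Greedy policies are invariant under positive scaling. So $\theta_n/s_n$ solves \eqref{e:zap} from the initial condition $c$, with step-sizes $\alpha_n/s_n\in[0,1]$. Thus \eqref{e:small} holds again.

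\emph{The case $s=0$.} Until the first positive step-size $\alpha$, we have $\theta_n=0$ and $\phi_n\equiv0$. This policy has value function $0$ and Q-function $c$. The next iterate is $\alpha c$, and the previous cases apply from there.

In all cases \eqref{e:small} and $\|h^*\|\ge1$ give (ii). They also give $\|\theta_n-Q^*\|\ge0.995\|Q^*\|$ and $\|\theta_0-Q^*\|\le1.005\|Q^*\|$, which imply (i).
\end{proof}

\section{Conclusions}\label{s:conc}

The rate $e^{-t}$ of the Zap ODE is uniform over all MDPs, but the number of Euler steps needed to realize it can be exponential in the number of states, however the steps in $[0,1]$ are chosen. This is consistent with \cite{DM}, where the model is fixed and $n\to\infty$. It shows that the ODE approximation proved there cannot be turned into an iteration bound for \eqref{e:zap} that is polynomial in $\log H$ and the size of the model.

The theorem concerns the exact recursion. It does not cover sampling noise, a gain formed by averaging past Jacobians, or step-sizes larger than one. Lemma~\ref{t:newton} also uses the fact that ties are resolved in the same way at different states. Whether the lower bound survives the removal of any of these restrictions is open.

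We have not optimized the exponent $1/384$. It would be interesting to know whether some damping rule needs only $\operatorname{poly}(|\X|,|\U|)\,H^{1-\eta}$ iterations for a fixed $\eta>0$.

\appendix
\section{Appendices}

\subsection{Valves and detector}\label{s:valves}

In this subsection and the next, $\{z^n\}$ is the sequence \eqref{e:z} for arbitrary step-sizes in $[0,1]$. By Lemma~\ref{t:newton},
\begin{equation}\label{e:res}
F_i(z^{n+1})\ge L_{i,\phi^{z^n}(i)}(z^{n+1})=(1-\alpha_{n+1})F_i(z^n).
\end{equation}
Since $F_i(z^0)\ge L_{i,0}(z^\circ)=0$, all residuals $F_i(z^n)$ are nonnegative.

Call a valve $i$ \emph{low} if $z_i\le\eps_i$, and \emph{high} if $z_i\ge\frac12$. Define
\[
R_i=\max\bigl\{\kappa^{i-g}L_{g,v}:\ g<i,\ v\in\{0,1\}\bigr\}.
\]
The best decoy of $i$ has the value $\frac12(R_i-z_i)$, and $R_i\le4\kappa$ on $\cP$ by \eqref{e:bounds}.

\begin{lemma}\label{t:valve}
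The following hold for each valve $i$ at each iterate $z^n$.
\begin{enumerate}
\item $z_i\le\max(0,D_i,R_i)$. If $i$ is closed, then $z_i\le D_i$.
\item If $z_i\ge\frac14$, then $i$ is closed.
\item Suppose that $i$ is both low and closed. Then $F_g\le2^{-K-2}$ for all $g\le K$, and every valve $g<i$ satisfies
\[
D_g-z_g\le3\kappa,\qquad-z_g\le3\kappa^{i+g},\qquad R_g\le3\kappa^{i+g}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The selected function in \eqref{e:valve} is nonnegative, which gives (i). If $z_i\ge\frac14$, every action other than $1$ has a negative value, which gives (ii).

In (iii) we have $\frac12(R_i-z_i)\le\eps_i(D_i-z_i)$. Hence
\[
R_i\le2\eps_iD_i+(1-2\eps_i)z_i\le3\eps_i=3\kappa^{2i}.
\]
So $L_{g,v}\le3\kappa^{i+g}$ for all $g<i$ and $v\in\{0,1\}$. For $g\le K$ this is at most $3\kappa^{K+2}\le2^{-K-2}$. For a valve $g$, the case $v=1$ gives $D_g-z_g\le3\kappa^{i-g}$, and the case $v=0$ gives the bound on $-z_g$. Finally, $\kappa^{g-g'}L_{g',v}\le3\kappa^{i+g}$ for every $g'<g$, which bounds $R_g$.
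\end{proof}

The next lemma shows that the detector's residual stays small only if its input moves very little.

\begin{lemma}\label{t:det}
Let $\tau=2^{-K}$. Suppose that $F_i\le\tau$ for all $i\le K$, at both $z^n$ and $z^{n+1}$. Then
\[
|y_K(z^{n+1})-y_K(z^n)|\le6\tau .
\]
\end{lemma}

\begin{proof}
At both points $-\tau\le z_i\le|y_i|$ for $1\le i\le K$, and so
\[
-1-2\tau\le y_{i-1}\le2|y_i|-1.
\]
Starting from $|y_K|\le1$, induction gives $|y_{K-r}|\le1+2^r\tau$. In particular $|y_0|\le2$ at both points.

Let $\Delta$ denote the increment from $z^n$ to $z^{n+1}$. The function selected by coordinate $i$ at $z^n$ is $\pm y_i-z_i$. By \eqref{e:res}, its increment has modulus at most $\tau$. Hence $|\Delta z_i|\ge|\Delta y_i|-\tau$. Since $\Delta y_{i-1}=2\Delta z_i$,
\[
|\Delta y_{i-1}|-2\tau\ge2\bigl(|\Delta y_i|-2\tau\bigr).
\]
Iterating gives $4\ge|\Delta y_0|\ge2^K(|\Delta y_K|-2\tau)$.
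\end{proof}

\subsection{Proof of Proposition~\ref{t:count}}\label{s:count}

Let $0\le\nu<2^m$ have binary digits $\nu_0,\dots,\nu_m$, so that $\nu_m=0$. Say that $z$ \emph{displays} $\nu$ if, for every level $k$,
\begin{itemize}
\item both valves of level $k$ are low if $\nu_k=0$, and both are high if $\nu_k=1$;
\item $e_k\ge\frac12$.
\end{itemize}
The initial point $z^0$ displays $0$. Let $T$ be the first time at which $a_m$ is closed, with $T=\infty$ if there is none.

\begin{lemma}\label{t:inc}
Suppose that $T\le2^m$. If $n_0\le T$ and $z^{n_0}$ displays $\nu\le2^m-2$, then $z^{n_1}$ displays $\nu+1$ for some $n_1$ with $n_0<n_1\le T$.
\end{lemma}

If $T\le2^m$, then applying the lemma $2^m-1$ times gives $T\ge2^m-1$. So the lemma implies Proposition~\ref{t:count}.

\begin{proof}[Proof of Lemma~\ref{t:inc}]
Let $j$ be the least index with $\nu_j=0$. Then $j<m$. The digits of $\nu'=\nu+1$ are $\nu'_k=0$ for $k<j$, $\nu'_j=1$, and $\nu'_k=\nu_k$ for $k>j$. Let $i=K+2j+2$ be the index of $b_j$.

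Call $a_k$ a \emph{guard} if $k>j$ and $\nu_k=0$. In particular $a_m$ is a guard. Call $z$ \emph{intact} if $e_j\ge\frac12$ and the valves of each level $k>j$ are low or high as prescribed by $\nu_k$. The intact points form a convex set.

\medskip\noindent
\emph{Step 1: If $z^n$ is intact and $b_j\le\frac14$ at $z^n$, then all guards are open at $z^n$.}

A guard is low. If it were closed, Lemma~\ref{t:valve}(iii) would give $e_j-a_j\le3\kappa$ and $a_j-b_j\le3\kappa$. This contradicts $e_j-b_j\ge\frac14$.

\medskip\noindent
\emph{Step 2: There is a time $t$ with $n_0\le t<T$ at which $z^t$ is intact, and $b_j$ is low and closed.}

Suppose that $z^n$ is intact, and that $b_j$ is low and open there. The guards are open by Step~1. The valves of the levels $k>j$ with $\nu_k=1$ are closed by Lemma~\ref{t:valve}(ii). By \eqref{e:basic}, the point $\cN(z^n)$ has $a_k=b_k=\nu_k$ for $k>j$, and has $e_j=1$ and $b_j=0$. So $z^{n+1}$ is intact, and $b_j$ is low there.

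At time $n_0$ the iterate is intact and $b_j$ is low. These two properties therefore persist up to and including the first time $t\ge n_0$ at which $b_j$ is closed. If there were no such time before $T$, Step~1 would show that $a_m$ is open at time $T$.

\medskip\noindent
\emph{Step 3: At $z^t$ we have $a_j\ge\frac14$. For each $k<j$, the valves $a_k,b_k$ are low and $e_k-a_k\le-\frac14$.}

Apply Lemma~\ref{t:valve}(iii) to the valve $i$. It gives $a_j\ge e_j-3\kappa\ge\frac14$. If $j>0$, then also
\[
e_{j-1}=e_j-2a_j+2b_j\le-\tfrac12+6\kappa+2\eps_i .
\]
Let $k<j$, and suppose that $e_k<0$. Let $g\le i-3$ be the index of $a_k$, so that $3\kappa^{i+g}\le3\kappa^{2g+3}\le\eps_{g+1}$. Parts (i) and (iii) of Lemma~\ref{t:valve} give
\[
-\eps_{g+1}\le a_k\le\max(0,R_g)\le\eps_{g+1},\qquad b_k\le\max(0,a_k,R_{g+1})\le\eps_{g+1}.
\]
So both valves are low. If $k>0$, then $e_{k-1}\le e_k+4\eps_{g+1}$.

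Recall that the $\eps$'s of all the valves sum to at most $\kappa/4$. By downward induction, $e_k\le-\frac12+7\kappa$ for every $k<j$, and the bounds above hold at all these levels. In particular $e_k-a_k\le-\frac14$.

\medskip\noindent
\emph{Step 4: The climb.}

For $n\ge t$ let
\[
p_n=1-\prod_{r=t+1}^n(1-\alpha_r).
\]
This sequence is nondecreasing, with $p_t=0$. We claim the following.
\begin{quote}
If $t\le n\le T$ and $p_n<\frac34$, then at $z^n$ the valve $a_k$ is open whenever $\nu'_k=0$, and both $a_k$ and $b_k$ are closed whenever $\nu'_k=1$.
\end{quote}
By \eqref{e:basic}, the conclusion implies that $\cN(z^n)$ has $a_k=b_k=\nu'_k$ and $e_k=1$ for all $k$.

We prove the claim by induction on $n$. Assume that its conclusion holds at times $t,\dots,n-1$. Then, for every $k$,
\begin{equation}\label{e:line}
(a_k,b_k,e_k)(z^n)=(1-p_n)\,(a_k,b_k,e_k)(z^t)+p_n\,(\nu'_k,\nu'_k,1).
\end{equation}
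By Steps 2 and 3, $z^n$ is intact, $a_j\ge\frac14$ there, and the valves of every level with $\nu'_k=0$ are low.

Consider first the levels with $\nu'_k=1$. Lemma~\ref{t:valve}(ii) shows that all their valves are closed, except possibly $b_j$. For $b_j$, note that the set $\{z:\phi^z(i)=1\}$ is defined by linear inequalities, and so is convex. It contains $z^t$. It also contains $\cN(z^r)$ for $t\le r<n$: at these points $a_j=b_j=1$, so $L_{i,1}=0$ while every other action has value at most $-\frac12+2\kappa$. Since $z^n$ is a convex combination of these points and $z^t$, the valve $b_j$ is closed at $z^n$.

Now suppose, for a contradiction, that some $a_k$ with $\nu'_k=0$ is closed at $z^n$. It is low, so Lemma~\ref{t:valve}(iii) gives $F_g(z^n)\le2^{-K-2}$ for $g\le K$. By \eqref{e:res},
\[
F_g(z^r)\le\frac{F_g(z^n)}{1-p_n}\le2^{-K},\qquad t\le r\le n,\quad g\le K .
\]
Lemma~\ref{t:det} thus applies to each step between $t$ and $n$. There are at most $2^m$ such steps, so
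\[
y_K(z^n)-y_K(z^t)\le6\cdot2^{m-K}.
\]
On the other hand, \eqref{e:line} gives
\[
y_K(z^n)-y_K(z^t)=\frac{p_n}{m+1}\sum_{l=0}^m\bigl(\nu'_l-b_l(z^t)\bigr)\ge\frac{p_n}{2(m+1)}\ge p_n2^{-m-1}.
\]
To bound the sum we used that $b_l(z^t)\le1$ for all $l$, and that $b_l$ is low at $z^t$ when $l=j$ or $\nu'_l=0$. Since $K=2m+7$, the two estimates give $p_n\le6/64<\frac18$.

It follows from \eqref{e:line} that $b_j(z^n)\le\eps_i+\frac18\le\frac14$. By Step~1, $a_k$ is not a guard, and hence $k<j$. But then Step~3 and \eqref{e:line} give
\[
(e_k-a_k)(z^n)\le-\tfrac14(1-p_n)+p_n<0 .
\]
A closed valve cannot exceed its target, by Lemma~\ref{t:valve}(i). This contradiction proves the claim.

\medskip\noindent
\emph{Step 5: Completion.}

The valve $a_m$ is closed at time $T$, and $\nu'_m=0$. So the claim forces $p_T\ge\frac34$. Let $n_1\in(t,T]$ be the first time at which $p_{n_1}\ge\frac34$. The claim applies at times $t,\dots,n_1-1$, so \eqref{e:line} holds with $n=n_1$.

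The valves of the levels with $\nu'_k=0$ are therefore still low at $z^{n_1}$. By \eqref{e:bounds}, every other valve, and every $e_k$, is at least $-(1-p_{n_1})+p_{n_1}\ge\frac12$. Hence $z^{n_1}$ displays $\nu'$.
\end{proof}

\subsection{Proof of Proposition~\ref{t:mdp}}\label{s:mdp}

\paragraph{Rescaling}
Fix $1\le i\le M$ and $u\in\U$. Write
\[
L_{i,u}(z)=L_{i,u}(z^\circ)+\omega\Bigl(\sum_kw_k(z_k-z^\circ_k)-(z_i-z_i^\circ)\Bigr).
\]
Here $\omega=\eps_i$ for action $1$ of a valve, $\omega=\frac12$ for a decoy, and $\omega=1$ otherwise. In the variables $\xi$ of \eqref{e:h},
\begin{equation}\label{e:scaled}
\delta^{M-\pi(i)}\bigl(L_{i,u}(z)-L_{i,u}(z^\circ)\bigr)=\omega\Bigl(\sum_k\hat w_k\xi_k-\xi_i\Bigr),\qquad\hat w_k=\delta^{\pi(k)-\pi(i)}w_k .
\end{equation}
We claim that $|\hat w_i|\le2\kappa$, and that $|\hat w_k|\le2\delta^{\dist(i,k)}$ for $k\ne i$.

If $u$ is not a decoy, then $|w_k|\le2$, and $w_k=0$ unless $\pi(k)>\pi(i)$. The claim follows. If $u=2g+v$ is a decoy, then $|w_k|\le2\kappa^{i-g}$, and $w_k=0$ unless $\pi(k)\ge\pi(g)$. Only the case $\pi(g)\le\pi(k)<\pi(i)$ needs checking. There $\dist(i,k)\le i-g+2\le3(i-g)$, so $\kappa^{i-g}\le\delta^{2\dist(i,k)}$, as required.

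Since $8\delta=1/32$, the claim gives
\begin{equation}\label{e:weights}
\sum_k|\hat w_k|\,8^{\dist(i,k)}\le2\kappa+\tfrac4{31}<\tfrac14 .
\end{equation}

\paragraph{Transition probabilities}
For $1\le l\le M$ define
\[
G_l=E_{il}+\sum_k\hat w_k(I-E)_{kl}.
\]
By the triangle inequality, $|(I-E)_{kl}|=8^{-\dist(k,l)}\le8^{\dist(i,k)-\dist(i,l)}$. So \eqref{e:weights} implies
\[
|G_l-E_{il}|\le\tfrac14\,8^{-\dist(i,l)}.
\]
Consequently $G_l>0$ for $l\ne i$, $|G_i|\le\frac14$, and $\sum_l|G_l|\le\frac14+\frac54\cdot\frac27<\frac34$. The numbers
\[
W_l=\bigl(1-\tfrac\omega2\bigr)\mathbf 1\{l=i\}+\tfrac\omega2G_l
\]
are therefore positive. Their sum is at most $1-\omega/8$, which is less than $\beta$ because $\omega\ge\eps_M$. Define
\[
P_u(i,l)=\frac{W_l}\beta\quad(l\ge1),\qquad P_u(i,0)=1-\sum_{l\ge1}\frac{W_l}\beta,\qquad c(i,u)=-\tfrac12\delta^{M-\pi(i)}L_{i,u}(z^\circ).
\]
This makes $P_u(i,\cdot)$ a strictly positive probability vector.

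On the coordinates $1,\dots,M$ we have $\xi=-(I-E)h_z$, and $h_z(0)=0$. Hence
\[
\beta Ph_z(i,u)-h_z(i)=\frac\omega2\Bigl(\sum_lG_lh_z(l)-h_z(i)\Bigr)=-\frac\omega2\Bigl(\sum_k\hat w_k\xi_k-\xi_i\Bigr).
\]
Adding $c(i,u)$ and using \eqref{e:scaled} gives \eqref{e:real}.

\paragraph{The state $0$}
Let $P_0(0,0)=1$ and $c(0,0)=0$. For $u\ge1$ let
\[
c(0,u)=\delta,\qquad P_u(0,1)=\delta/2,\qquad P_u(0,0)=1-\delta/2.
\]
For $z\in\cP$ and $u\ge1$, \eqref{e:hbound} gives $\theta^z(0,u)\ge\delta-\frac7{10}\delta>0$. This proves \eqref{e:real0}.

\paragraph{Remaining properties}
Under uniform sampling of actions, state $0$ leads to state $1$, and each state $i\ge1$ leads to every state. So Q1 holds.

We have $c(\cdot,0)=0$ because $L_{i,0}(z^\circ)=0$. For a valve $i$, \eqref{e:valve} and \eqref{e:bounds} give $|L_{i,u}(z^\circ)|\le\delta$ for every $u$. For $i\le K$ we have $|L_{i,u}(z^\circ)|\le2^{K+2-i}$ and $\delta^{M-i}2^{K+2-i}\le\delta^2$. Hence $\|c\|\le\delta$.

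Finally, the costs and the numbers $W_l$ have modulus at most one, and are integer multiples of $(m+1)^{-1}2^{-CM}$ for an absolute constant $C$. Since $\beta$ has $O(m)$ bits, so does every cost and every transition probability. \qed

\end{document}
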